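# Exactness and rank consistency of Hankel trace norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the trace norm of a Hankel matrix is the standard convex method for finding a low order linear system that matches the first $n$ terms of an impulse response. In this paper, we give necessary and sufficient conditions for its success, which agree up to an explicit error term. The threshold is $n=2D$, where $D$ is the largest group delay of the all-pass filter having the poles of the system. This determines the critical pole radius for systems of order $r$, which is asymptotically $(n-2r)/(n+2r)$. We also show that, above the threshold, the penalized version returns exactly the right order from noisy data, with no separation condition on the poles.

## 1 Introduction

The order of a linear system is the rank of the Hankel matrix of its impulse response, and $2r$ terms of the response determine a system of order $r$ (Ho and Kalman, 1966). Replacing the rank by the trace norm makes the search for a low order model convex. This was one of the original motivations for the trace norm heuristic (Fazel et al., 2003; Recht et al., 2010), and it is now common in system identification and forecasting. Recovery guarantees exist for random entries or random projections (Chen and Chi, 2014; Cai et al., 2016), but they do not apply when the *first* $n$ terms are observed.

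For that problem, Dai and Pelckmans (2015) proved that the heuristic recovers every stable system with one real pole, and observed failures with two poles. They left three open questions: when it works for stable systems with several poles, what can be added when it fails, and what happens with noise. Usevich and Comon (2016) proved that there is a radius $\rho^*(n,r)>0$ such that all systems of order $r$ with poles of modulus below $\rho^*(n,r)$ are recovered. Gillard and Usevich (2018) extended this existence result to other matrix shapes, and noted that it gives no good estimate of the radius for $r>1$.

In this paper, we address the three questions and determine the radius. In Section 4, we locate the threshold for exact recovery in terms of the poles, and deduce that, uniformly over $2\le r\le n/2$,
$$\frac{1+\rho^*(n,r)}{1-\rho^*(n,r)}=\frac{n}{2r}\,\exp\Big(O\big((\log r/r)^{2/3}\big)\Big).$$
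We then prove that the penalized estimate has exactly the right order above the threshold. In Section 5, we compute how much exponential damping removes the condition on the poles.

Our approach comes from Bach (2008). For unstructured matrices, he showed that rank consistency is decided by a deterministic problem built on the directional derivative of the trace norm, through the size of a Lagrange multiplier $\Lambda$. His theorems do not apply here, because our second order moment matrix is singular and the multiplier is not unique. However, the Hankel structure lets us estimate the analogue of $\Lambda$. The singular vectors are truncated rational functions with a common denominator, so their products are nearly tangent to the set of systems of order $r$. As a result, $\Lambda$ is due to truncation alone, and it is exponentially small once $n$ is sufficiently beyond $2D$.

## 2 Notations

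We identify a sequence $(f_k)_{k\ge0}$ with the series $f(z)=\sum_k f_kz^k$, and write $\mathcal H$ for the space of square summable sequences. The inner product is $\langle f,h\rangle=\sum_k f_k\bar h_k$, which is also the mean of $f\bar h$ on the unit circle, and $\|f\|$ is the associated norm. The supremum on the unit circle is $\|f\|_\infty$. The projection $\Pi_+$ removes negative powers of $z$, and $\pi_m$ keeps the terms of index less than $m$. Finite vectors and matrices are padded with zeros when needed.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and trace norms. We write $H(f)=(f_{k+l})_{k,l\ge0}$, and $H_N(f)$ for its leading $N\times N$ block. We often use
$$u^*H(f)\bar v=\langle f,uv\rangle,\qquad \|H(f)\|_2\le\|f\|_\infty,\qquad \|H_N(f)\|_F\le\sqrt N\|f\|.$$
All constants, including those in $O(\cdot)$, are universal.

## 3 Hankel trace norm minimization

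We observe the first $n$ terms of an impulse response $g$ and estimate its first $2N-1$ terms, a vector that we also denote by $g$. With exact data, the problem is
$$\min_{x\in\mathbb C^{2N-1}}\|H_N(x)\|_*\quad\text{such that}\quad \pi_nx=\pi_ng. \tag{1}$$
We say that $g$ is *recovered* if it is the unique minimizer. With noisy data, the problem is
$$\min_{x\in\mathbb C^{2N-1}}\ \tfrac12\langle\hat\Sigma(x-g),x-g\rangle-\operatorname{Re}\langle\xi,x-g\rangle+\lambda\|H_N(x)\|_*, \tag{2}$$
where $\hat\Sigma$ is an $n\times n$ positive semidefinite matrix, $\xi\in\mathbb C^n$ and $\lambda>0$. With real data, convexity and invariance under conjugation imply that a minimizer over real vectors is also a minimizer over complex vectors. Our results therefore cover both fields.

### 3.1 Special cases

**Partial realization.** When $N=n$, the upper anti-triangle of the matrix is known and the rest is to be completed. This is the setting of Dai and Pelckmans (2015) and Usevich and Comon (2016). If the $n$ terms are observed with errors $\xi$, penalized least squares is Eq. (2) with $\hat\Sigma=I$.

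**Identification from one trajectory.** We observe inputs $u_l$ and outputs $y_l=\sum_{k\ge0}g_ku_{l-k}+\eta_l$ for $l=1,\dots,T$, and minimize
$$\frac1{2T}\sum_{l=1}^T\Big(y_l-\sum_{k<n}x_ku_{l-k}\Big)^2+\lambda\|H_N(x)\|_*. \tag{3}$$
This is Eq. (2), where $\hat\Sigma$ is the empirical second order moment matrix of the lagged inputs.

### 3.2 Assumptions

We work throughout under two assumptions.

**(A1)** The system is stable of order $r\ge1$. That is, $g=p/d$ with $\deg p<r$, $d(z)=\prod_{j=1}^r(1-a_jz)$, $|a_j|<1$, and $H(g)$ has rank $r$.

**(A2)** $N>r$ and $1\le n\le 2N-1$.

The $a_j$ are the *poles* of the system, and they may be repeated. With $\rho=\max_j|a_j|$, define
$$\tau(\theta)=\sum_{j=1}^r\frac{1-|a_j|^2}{|1-a_je^{i\theta}|^2},\qquad D=\max_\theta\tau(\theta),\qquad L=\frac{1+\rho}{1-\rho}.$$
The function $\tau$ is the group delay of the all-pass filter with these poles, and $\max\{r,L\}\le D\le rL$. Error terms are measured by
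$$w(t)=\max\big\{4Lt,\ 2D^{1/3}(Lt)^{2/3}\big\},\qquad w=w(\log 9r).$$
We have $w=o(D)$ whenever $L\log 9r=o(D)$. This holds, for instance, for arbitrary poles in a fixed disc of radius less than one as $r\to\infty$.

### 3.3 Optimality conditions

Let $W=H_N(g)=U_1SV_1^*$ be a compact singular value decomposition, and $s_r$ the smallest positive singular value. Let $E=U_1V_1^*$ and $Q=I-EE^*$, let $\chi\in\mathbb C^{2N-1}$ be the vector of anti-diagonal sums of $E$, and set
$$\kappa(\delta)=\|QH_N(\delta)Q^\top\|_*.$$
Since $W$ is symmetric, the known subdifferential and directional derivative of the trace norm (Watson, 1992; Bach, 2008, Appendix B; Usevich and Comon, 2016, for the complex case) take the following form.

**Proposition 1.** *The directional derivative of $\|H_N(\cdot)\|_*$ at $g$ in the direction $\delta$ is $\operatorname{Re}\langle\chi,\delta\rangle+\kappa(\delta)$. In particular,*
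$$\|H_N(g+\delta)\|_*\ge\|W\|_*+\operatorname{Re}\langle\chi,\delta\rangle+\kappa(\delta),$$
*and $g$ minimizes Eq. (1) if and only if $|\operatorname{Re}\langle\chi,\delta\rangle|\le\kappa(\delta)$ whenever $\pi_n\delta=0$.*

The same formula holds at any other vector, with its own $E$ and $Q$.

## 4 Consistency results

For $N=n$, and ignoring the error terms, our results are as follows:

a) if $n>2D$, every system with the given poles is recovered (Section 4.1);

b) if $D<n<2D$, some system with these poles is not recovered, and no system with real poles and positive residues is (Section 4.1);

c) among poles in a given disc, the worst case is a cluster at one point of its boundary (Section 4.2);

d) if $n>2D$, the penalized estimate is consistent and rank consistent (Section 4.3).

### 4.1 Exact data

The next two theorems, proved in Appendices C.1 and C.2, give the sufficient and the necessary condition.

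**Theorem 2.** *If $n\ge 2D+3w$, then $g$ is recovered. More precisely, every feasible $x$ satisfies*
$$\|H_N(x)\|_*\ge\|H_N(g)\|_*+\frac{1}{18\sqrt r}\|H_N(x-g)\|_F.$$

**Theorem 3.** *There is a constant $C$ such that the following holds.*

*(a) Let $g_k=\sum_jc_ja_j^k$ with distinct real poles and $c_j>0$. If $n\le2\min\{D,N\}-Cw$, then $g$ is not a minimizer of Eq. (1).*

*(b) Let the poles be arbitrary. If $n\le2D-Cw$ and $N\ge D+Cw$, then some system of order $r$ with these poles is not a minimizer of Eq. (1). It can be chosen real if the poles, with their multiplicities, are closed under conjugation.*

Given the poles, let $n^*$ be the smallest integer larger than $r$ such that, for all $N=n\ge n^*$, all systems with these poles are recovered.

**Corollary 4.** *For every choice of poles, $n^*=2D+O(w)$.*

Indeed, the upper bound is Theorem 2. If $D\ge2Cw+1$, the lower bound is Theorem 3(b) with $n=\lfloor2D-Cw\rfloor$. Otherwise $D=O(w)$ and there is nothing to prove.

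For example, take a large number $r$ of poles of modulus $0.9$. If they are equally spaced, then $D\sim r$ and $n^*\sim2r$, which is the algebraic minimum. If they coincide, then $n^*\sim38r$.

When $D=O(L\log 9r)$, Corollary 4 gives only the upper bound $n^*=O(L\log 9r)$. No general lower bound of order $D$ holds in this regime, since a single stable pole is always recovered.

### 4.2 Critical radius

Let $\rho^*(n,r)$ be the supremum of the $\rho\in[0,1)$ such that, with $N=n$, every system of order at most $r$ with poles of modulus less than $\rho$ is recovered. The following theorem is proved in Appendix C.3.

**Theorem 5.** *For all $2\le r\le n/2$, and for real as well as complex systems,*
$$\log\frac{1+\rho^*(n,r)}{1-\rho^*(n,r)}=\log\frac n{2r}+O\Big(\Big(\frac{\log r}{r}\Big)^{2/3}\Big).$$
*In particular, $1-\rho^*(n,r)$ is always of order $r/n$. If $r\to\infty$ and $r/n\to\alpha$, then $\rho^*(n,r)\to(1-2\alpha)/(1+2\alpha)$.*

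### 4.3 Noisy data

Following Bach (2008), we write $x=g+\lambda\delta$ in Eq. (2) and let $\lambda\to0$, $\xi/\lambda\to0$ and $\hat\Sigma\to I$. This leads to the deterministic problem
$$\min_\delta\ \tfrac12\|\pi_n\delta\|^2+\operatorname{Re}\langle\chi,\delta\rangle+\kappa(\delta). \tag{4}$$
The directions that preserve the rank to first order form the subspace $\mathcal T=\{\delta\in\mathbb C^{2N-1}:\kappa(\delta)=0\}$. For $n\ge2r$, Eq. (4) has a unique minimizer $\Delta$ over $\mathcal T$, and $\varphi=\pi_n\Delta+\chi$ is orthogonal to $\mathcal T$. Define
$$\Lambda=\max\{|\langle\varphi,\delta\rangle|:\kappa(\delta)\le1\}.$$
Then $\Delta$ solves Eq. (4) if and only if $\Lambda\le1$, and $\Lambda<1$ is the counterpart of Bach's strict consistency condition. It holds automatically above the threshold (proof in Appendix C.4).

**Proposition 6.** *If $t\ge\log 20N$ and $\min\{n,N\}\ge2D+3w(t)$, then $\Lambda\le28Ne^{-t}$.*

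This yields a non asymptotic form of rank consistency (proof in Appendix C.5).

**Theorem 7.** *There is a constant $c>0$ such that the following holds. Assume $\min\{n,N\}\ge2D+3w(\log(N/c))$ and*
$$\|\hat\Sigma-I\|_2\le c/N,\qquad\|\xi\|\le c\lambda,\qquad\lambda\le c\,s_r/N^3.$$
*Then every minimizer $\hat x$ of Eq. (2) satisfies $\operatorname{rank}H_N(\hat x)=r$ and $\|\hat x-g\|\le3\lambda\sqrt{Nr}$.*

Conversely, for the systems of Theorem 3, no choice of $\lambda$ gives a consistent estimate. Indeed, there is then a $\delta$ with $\pi_n\delta=0$ and $\|H_N(x+\delta)\|_*<\|H_N(x)\|_*$ for all $x$ in a fixed neighborhood of $g$. Adding $\delta$ does not change the loss, so no minimizer of Eq. (2) lies in that neighborhood.

Theorem 7 applies to a single trajectory with white input (proof in Appendix C.6).

**Corollary 8.** *Let $g$ be real, and let $n,N$ be as in Theorem 7. Let the $u_l$ be standard Gaussian and the $\eta_l$ be centered with variance $\sigma_\eta^2$, all independent. If $\lambda\le cs_r/N^3$, the conclusion of Theorem 7 holds for Eq. (3) with probability at least*
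$$1-\frac{2n^2N^2}{c^2T}-\frac{n}{c^2\lambda^2T}\Big(\sigma_\eta^2+\sum_{k\ge n}g_k^2\Big).$$
*Hence the estimate is consistent and rank consistent if $\lambda\to0$ and $\lambda T^{1/2}\to\infty$.*

The earlier analyses known to us bound the error of Hankel penalized estimates (Sun et al., 2022), or recover the order by a separate thresholding step (Djehiche and Mazhar, 2022; Zheng et al., 2025). Our powers of $N$ are not optimized, and we do not claim a better sample size than thresholding. What is new is that the convex program itself returns a model of the right order.

## 5 Damped version

Gillard and Usevich (2018) proposed to multiply the data by $\gamma^k$, complete the damped sequence, and undo the scaling. This replaces each pole $a_j$ by $\gamma a_j$. Our results say how to choose $\gamma$.

**Corollary 9.** *Let $\nu=2r+\max\{12\log 9r,\ 6r^{1/3}(\log 9r)^{2/3}\}$. If $n>\nu$ and $0<\gamma\le(n-\nu)/(n+\nu)$, the damped method recovers every system of order at most $r$ with poles in the closed unit disc.*

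Indeed, the damped system has $L\le n/\nu$, so $2D+3w\le\nu L\le n$ and Theorem 2 applies. For $N=n$, every $\gamma>\rho^*(n,r)$ fails on some such system. By Theorem 5, this amount of damping is therefore asymptotically the least possible.

## 6 Conclusion

We have shown that Hankel trace norm minimization needs twice the largest group delay, where algebraic methods need twice the order. This identifies the critical radius, and essentially the same condition gives rank consistency under noise. We have not determined the exact radius for a fixed small $r\ge2$, where Theorem 5 gives $1-\rho^*$ only up to a constant factor. Colored inputs and systems with several inputs and outputs are also left open.

## Appendix A. Tools for the analysis of Blaschke products

### A.1 Model spaces

Let $q(z)=\prod_j(z-\bar a_j)$, $B=q/d$, and
$$K=\{p/d:\deg p<r\},\qquad K_2=\{p/d^2:\deg p<2r\}.$$
The product of two elements of $K$ lies in $K_2$. We use the following standard facts (Garcia et al., 2016):

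- $|B|=1$ on the unit circle, $K^\perp=B\mathcal H$ and $K_2^\perp=B^2\mathcal H$.
- $K$ is invariant under the backward shift, and $f\mapsto\bar zB\bar f$ is an antiunitary involution of $K$.
- The functions $\phi_j=\frac{\sqrt{1-|a_j|^2}}{1-a_jz}\prod_{k<j}\frac{z-\bar a_k}{1-a_kz}$ form an orthonormal basis of $K$.

Let $\Phi$ be the matrix with columns $\phi_j$, $P=\Phi\Phi^*$ and $P_\perp=I-P$. For a function $f$ on the circle, let $A[f]$ be the symmetric $r\times r$ matrix with entries $\langle f,\phi_k\phi_l\rangle$, so that $A[f]=\Phi^*H(\Pi_+f)\bar\Phi$. Since $\sum_j|\phi_j(e^{i\theta})|^2=\tau(\theta)$, and the columns of $H(f)$ are backward shifts of $f$,
$$\|f\|_\infty\le\sqrt D\|f\|\quad\text{and}\quad H(f)=\Phi A[f]\Phi^\top\qquad\text{for }f\in K. \tag{5}$$
The symmetric matrix $J=A[\bar zB]$ satisfies $\bar zB\bar\phi_l=\sum_kJ_{kl}\phi_k$. Hence it is unitary, and
$$A[\bar z^2B^2\bar f]=JA[f]^*J. \tag{6}$$

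Since $\pi_N$ is injective on $K$, the range of $W$ is $\pi_NK$. With $U=\pi_N\Phi(\Phi^*\pi_N\Phi)^{-1/2}$, we have $Q=\pi_N-UU^*$ and $E=U\Omega U^\top$, where $\Omega$ is the unitary polar factor of $U^*W\bar U$.

The range of $Q$ consists of the polynomials of degree less than $N$ in $K^\perp$, that is, those divisible by $q$. Their pairwise products span the polynomials of degree less than $2N-1$ divisible by $q^2$. Therefore
$$\kappa(\delta)\le\|P_\perp H(\delta)P_\perp^\top\|_*,\qquad\mathcal T=\pi_{2N-1}K_2. \tag{7}$$
The second identity is the classical description of the tangent space (see Gillard and Usevich, 2023, Section 3.5). It shows that $\dim\mathcal T=2r$ and that $\pi_n$ is injective on $\mathcal T$ for $n\ge2r$.

### A.2 Localization

For a power of a single Blaschke factor, the Taylor coefficients are known to have an Airy transition at the index $rL$ (Szehr and Zarouf, 2017; Borichev et al., 2021). We need cruder estimates that are uniform over all poles.

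**Lemma 10.** *For $0\le x\le1/(2L)$, we have $\big|\log|B(e^{x+i\theta})|-x\tau(\theta)\big|\le(Lx)^2\,x\tau(\theta)$. Moreover, if $\tau(\theta_0)=D$, then $\tau(\theta_0+\theta)\ge D(1-L^2\theta^2/4)$.*

**Proof.** Let $b=(z-\bar a)/(1-az)$ be a factor of $B$, and let $h=|1-ae^{i\theta}|^2$ and $\tau_a=(1-|a|^2)/h\le L$. A direct computation gives
$$\tanh\log|b(e^{x+i\theta})|=\frac{(1-|a|^2)\sinh x}{h+(1+|a|^2)(\cosh x-1)}.$$
Since $(1+|a|^2)/h\le L^2$, this lies between $\tau_ax/(1+L^2x^2)$ and $\tau_ax(1+x^2/5)$. For $0\le y\le0.525$, we have $y\le\operatorname{artanh}y\le y(1+y^2/2)$. The first claim follows for each factor, and then by summation.

Differentiating in $\theta$ gives $\tau_a''\ge-\tau_ah''/h\ge-\tau_aL^2/2$. Thus $\tau''\ge-DL^2/2$, and the second claim follows from $\tau'(\theta_0)=0$. ∎

**Lemma 11.** *Let $t\ge1$, $\varepsilon=e^{-t}$ and $m=\lceil D+w(t)\rceil\le N$.*

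*(i) $\|f-\pi_mf\|\le\varepsilon\|f\|$ for $f\in K$ and for $f=B$, and $\|f-\pi_{2m}f\|\le\varepsilon^2\|f\|$ for $f\in\mathcal T$.*

*(ii) $\|U-\pi_mU\|_2\le\varepsilon$ and $\|U-\Phi\|_2\le2\varepsilon$.*

*(iii) Let $X$ be $N\times N$, and $X'$ its block with indices in $[m,N)^2$. Then $\|QXQ^\top\|_F\ge\|X'\|_F-2\varepsilon\|X\|_F$.*

**Proof.** Let $\sigma=\min\{1/2,\sqrt{w(t)/(2D)}\}$ and $R=e^{\sigma/L}$. By Lemma 10,
$$R^{-m}\max_{|z|=R}|B|\le e^{-\sigma(m-D-\sigma^2D)/L}\le e^{-\sigma w(t)/(2L)}\le\varepsilon.$$
For $f\in K$ or $f=B$, the function $f/B$ is analytic in $|z|\ge1$, including at infinity. Its quadratic mean on $|z|=R$ is thus at most $\|f\|$. Hence $\sum_k|f_k|^2R^{2k}\le\max_{|z|=R}|B|^2\|f\|^2$, which gives the first bound.

The same argument with $B^2$ gives the second bound on $K_2$. Truncating a sequence cannot increase the fraction of its energy that lies beyond a given index. So these bounds pass to $\mathcal T$ and to the range of $U$.

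Next, $\|\Phi-\pi_N\Phi\|_2\le\varepsilon$ and $\|U-\pi_N\Phi\|_2=\|I-(\Phi^*\pi_N\Phi)^{1/2}\|_2\le\varepsilon$, which completes (ii). Finally, (iii) follows from $\|(\pi_N-\pi_m)(Q-\pi_N)\|_2\le\varepsilon$. ∎

### A.3 Wave packets

The next lemma shows that $K$ nearly contains a sequence that starts just before the index $D$.

**Lemma 12.** *Let $\ell\ge2$ be an integer such that $\sigma=(\ell L/D)^{1/3}\le1/10$, and let $s=\sigma/L$. Let $\tau(\theta_0)=D$, let $0\le m\le D(1-19\sigma^2)$ be an integer, and set*
$$\psi(z)=\frac{1-e^{-2s}}{1-e^{-2s}z},\qquad u(z)=z^m\psi(e^{-i\theta_0}z)^\ell.$$
*Then $\|u\|_\infty\le1$, $\|u\|^2\le s$, $\|u^2\|^2\ge s/(12\ell)$, and*
$$\|P_\perp u\|\le5\cdot2^{-\ell}\sqrt{rs},\qquad\|P_\perp H(u^2)P_\perp^\top\|_*\le2r\,2^{-\ell}.$$

**Proof.** Note that $\ell/s=\sigma^2D$ and $1\le Ds\le r/10$. The first two bounds follow from $\|\psi\|_\infty=1$ and $\|\psi\|^2=\tanh s$.

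The coefficients of $\psi^{2\ell}$ form a probability distribution with mean at most $\ell/s$. By Markov's inequality, half of its mass lies on at most $3\ell/s$ integers. The Cauchy–Schwarz inequality then gives the third bound.

Write $z=e^{x+i(\theta_0+\theta)}$ with $0\le x\le s$ and $|\theta|\le\pi$. On this annulus, $u/B$ is analytic, $|B|\ge1$, and
$$|\psi(e^{-i\theta_0}z)|\le\min\Big\{2,\frac{\sinh s}{|\sin(\theta/2)|}\Big\}\le\min\Big\{2,\frac{4s}{|\theta|}\Big\}.$$
For $|\theta|\le8s$, Lemma 10 gives $\log|B|\ge xD(1-17\sigma^2)$, so that $|z^m/B|\le e^{-2\sigma^2Dx}$. Let $\Gamma$ be the closed contour made of the following pieces:

- the arc $x=s$, $|\theta|\le8s$, on which $|u/B|\le2^\ell e^{-2\ell}\le2^{-\ell}$;
- the segments $\theta=\pm8s$, $1/D\le x\le s$, on which $|u/B|\le2^{-\ell}$;
- the arc $x=1/D$, $|\theta|\ge8s$, on which $|u/B|\le e\,(4s/|\theta|)^\ell$.

Thus $|u/B|\le1$ on $\Gamma$, and $\frac1{2\pi}\int_\Gamma|u/B|\,|dz/z|\le10s\,2^{-\ell}$.

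Let $v_z=(z^{-k})_{k\ge0}$, so that $\|v_z\|^2\le2D$ on $\Gamma$. Cauchy's formula gives
$$\Pi_+\frac uB=\frac1{2\pi i}\oint_\Gamma\frac uB\,v_z\frac{dz}z,\qquad H\Big(\Pi_+\frac{u^2}{B^2}\Big)=\frac1{2\pi i}\oint_\Gamma\frac{u^2}{B^2}\,v_zv_z^\top\frac{dz}z.$$
These are the coordinates of $P_\perp u$ and $P_\perp H(u^2)P_\perp^\top$ in the orthonormal basis $(Bz^k)$ of $K^\perp$. The norm of the first is at most $10s2^{-\ell}\sqrt{2D}$, and the trace norm of the second is at most $20Ds2^{-\ell}$. We conclude with $Ds\le r/10$. ∎

## Appendix B. Facts about the trace norm and Hankel matrices

**Lemma 13.** *(i) If $QXQ^\top=0$, then $\|W+X\|_*\le\|W\|_*+\operatorname{Re}\langle E,X\rangle+\|X\|_F^2/s_r$.*

*(ii) If $\operatorname{rank}W'\le r$ and $\|W'-W\|_F\le s_r/2$, then $W'$ has rank $r$, and its polar factor $E'$ satisfies $\|E'-E\|_F\le2\|W'-W\|_F/s_r$.*

*(iii) If $Y$ is $r\times r$ and $\|Y\|_2\le1/4$, then $\|I+Y\|_*\ge r+\operatorname{Re}\operatorname{tr}Y+\frac1{20}\|Y-Y^*\|_2^2$.*

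**Proof.** (i) Let $F=U_1S^{1/2}$, $G=V_1S^{1/2}$, $F_1=QXV_1S^{-1/2}$ and $G_1=X^*U_1S^{-1/2}$. Then
$$W+X=(F+F_1)(G+G_1)^*-F_1G_1^*.$$
Bound the trace norm of each product by half the sum of the squared Frobenius norms of its factors. The claim follows from $\langle F,F_1\rangle=0$, $\operatorname{Re}\langle G,G_1\rangle=\operatorname{Re}\langle E,X\rangle$ and $\|F_1\|_F^2+\|G_1\|_F^2\le\|X\|_F^2/s_r$.

(ii) By Weyl's inequality, $W'$ has $r$ singular values at least $s_r/2$. The function $y\mapsto\max\{-1,\min\{1,2y/s_r\}\}$ therefore maps the Hermitian dilations of $W$ and $W'$ to those of $E$ and $E'$. A Lipschitz function of Hermitian matrices is Lipschitz in Frobenius norm, with the same constant (Kittaneh, 1985).

(iii) Write the polar decomposition $I+Y=ZM$, where $Z$ is unitary and the spectrum of $M$ lies in $[3/4,5/4]$. Then
$$\|I+Y\|_*-\operatorname{Re}\operatorname{tr}(I+Y)=\tfrac12\operatorname{tr}\big[(I-Z)^*(I-Z)M\big]\ge\tfrac38\|I-Z\|_2^2,$$
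while $\|Y-Y^*\|_2\le2\|ZM-M\|_2\le\frac52\|I-Z\|_2$. ∎

Let $\mathcal V=\{x\in\mathbb C^{2N-1}:\operatorname{rank}H_N(x)\le r\}$. The following fact is classical, and we include a proof for completeness.

**Lemma 14.** *Assume that $H_N(x)$ has rank $r$ and that its range does not contain the last basis vector. Then there is a complex subspace of dimension $2r$ consisting of velocities at $x$ of smooth curves in $\mathcal V$.*

**Proof.** Let $v$ be the monic polynomial of least degree $l\le r$ in the kernel of $H_N(x)$. If $z^{k-1}v$ is in the kernel and $k\le N-1-l$, the Hankel structure makes $H_N(x)(z^kv)$ a multiple of the last basis vector, hence zero. So all these shifts are in the kernel.

It follows that $l=r$, that the first $r$ columns are independent, and that $x=\pi_{2N-1}(p_0/d_0)$ with $\deg p_0<r$, $\deg d_0\le r$ and $d_0(0)=1$.

Let $\deg p_1<r$, $\deg d_1\le r$ and $d_1(0)=0$. The curve $\alpha\mapsto\pi_{2N-1}\frac{p_0+\alpha p_1}{d_0+\alpha d_1}$ lies in $\mathcal V$ and has velocity $\pi_{2N-1}\frac{p_1-d_1x}{d_0}$. If this vanishes, the coefficients of $d_1x$ of indices $r,\dots,r+N-1$ vanish. This is a linear relation among the first $r$ columns, so $d_1=0$, and then $p_1=0$. ∎

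## Appendix C. Proofs

### C.1 Proof of Theorem 2

Usevich and Comon (2016) compare the range of $W$ with a coordinate subspace when the poles are near zero. We do so for arbitrary poles, with a subspace of dimension close to $D$.

Apply Lemma 11 with $\varepsilon=1/(9r)$ and $m=\lceil D+w\rceil$, noting that $2m\le n<2N$. Let $\pi_n\delta=0$ and $X=H_N(\delta)$. Since $\pi_mX\pi_m=0$,
$$|\langle\chi,\delta\rangle|=|\langle E-\pi_mE\pi_m,X\rangle|\le2\varepsilon\sqrt r\|X\|_F.$$

The anti-diagonal of index $k\ge n$ has $\min\{k+1,2N-1-k\}$ entries, of which $\min\{k+1-2m,2N-1-k\}$ lie in $[m,N)^2$. Since $w\ge8L\ge8$ and $D\le rw/8$, the ratio of these counts is at least
$$1-\frac{2m}{n+1}\ge\frac{w-1}{2D+3w+1}\ge\frac1{4r}.$$
Lemma 11(iii) now gives
$$\kappa(\delta)-|\langle\chi,\delta\rangle|\ge\Big(\frac1{2\sqrt r}-4\varepsilon\sqrt r\Big)\|X\|_F=\frac{\|X\|_F}{18\sqrt r},$$
and Proposition 1 concludes the proof. ∎

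### C.2 Proof of Theorem 3

Let $\ell=\lceil C_1\log9r\rceil$ for a large constant $C_1$, and define $\sigma$ and $s$ as in Lemma 12. Then $\sigma^2D\le C_1w$. In both parts, the hypothesis implies $Cw\le2D$. Taking $C$ large relative to $C_1$, we get $\sigma\le1/10$ and $Cw\ge40\sigma^2D+2$. Let $\beta=2r2^{-\ell}$.

**Part (a).** Each term of $\tau$ is convex in $\cos\theta$, so we may take $\theta_0\in\{0,\pi\}$. Apply Lemma 12 with $m=\lceil n/2\rceil\le\min\{D,N\}-20\sigma^2D$. Let $\delta=u^2$ and $X=H_N(\delta)$. Then $\delta$ is real, $\pi_n\delta=0$, and $\kappa(\delta)\le\beta$ by Eq. (7).

The trace of $X$ is the mass that the distribution $z^{2m}\psi^{2\ell}$ gives to the even integers less than $2N$. The mass of all even integers is $(1+\psi(-1)^{2\ell})/2\ge1/2$. By Markov's inequality, the mass of $[2N,\infty)$ is at most $\sigma^2D/(2N-2m)\le1/4$. Hence $\operatorname{tr}X\ge1/4$.

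Since $W$ is real and positive semidefinite, $E=I-Q$. The directional derivative along $-\delta$ is therefore
$$-\operatorname{tr}X+\operatorname{tr}QXQ+\kappa(\delta)\le-\tfrac14+2\beta<0.$$

**Part (b).** Apply Lemma 12 with $m=\lfloor D(1-19\sigma^2)\rfloor$, so that $2m\ge n$. We have $w(\ell)=2\sigma^2D$ and $D\ge1000$, hence $\lceil D+w(\ell)\rceil\le\min\{N,2m\}$. Lemma 11 thus applies with $\varepsilon=e^{-\ell}$.

Assume, for a contradiction, that every system of order $r$ with these poles minimizes its own problem in Eq. (1). We first show that this forces certain perturbations to act on $K$ like elements of $K$.

*Claim. Suppose that $\pi_{2m}\delta=0$, $\|\delta\|_\infty\le1$, $\|\delta\|^2\le s$ and $\kappa(\delta)\le\beta$. Then there is $y\in K$ with $\|y\|\le\sqrt s$ and $\|A[\delta]-A[y]\|_2=O(r2^{-\ell/2})$.*

By Lemma 11(i), $\|P\delta\|\le\varepsilon\sqrt s$, so Eq. (5) gives $\|P\delta\|_\infty\le\varepsilon\sqrt r$. Let $\delta_1=P_\perp\delta$ and $R=J^*A[\delta_1]$. Then $\|A[\delta]-JR\|_2\le\varepsilon\sqrt r$ and $\|R\|_2\le2$.

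Set $y=\Pi_+(\bar z^2B^2\bar\delta_1)$, so that $\|y\|\le\sqrt s$. Since $\delta_1\in B\mathcal H$, the function $y$ is orthogonal to $B\mathcal H$, that is, $y\in K$. By Eq. (6), $A[y]=JR^*$.

Choose $\alpha=\pm1/8$ such that $Y=\alpha R^*$ has $\operatorname{Re}\operatorname{tr}Y\le0$, and consider
$$g=\Pi_+(\bar zB)+\alpha y\in K.$$
The matrix $A[g]=J(I+Y)$ is invertible, so $g$ has order $r$. By assumption, $g$ is a minimizer, and Proposition 1 gives $|\operatorname{Re}\langle E,H_N(\delta)\rangle|\le\beta$. Pairing with the polar factor $\Omega$ of $U^*H(g)\bar U$ yields
$$\|U^*H(g+\alpha\delta)\bar U\|_*\ge\|U^*H(g)\bar U\|_*-\beta.$$

We have $\|H(g)\|_2\le5/4$ and $\|H(\delta)\|_2\le1$. Replacing $U$ by $\Phi$ therefore changes each side by $O(r\varepsilon)$. Replacing $A[\delta]$ by $JR$ costs a further $O(r^{3/2}\varepsilon)$. Thus
$$\|I+Y+Y^*\|_*\ge\|I+Y\|_*-O(r^22^{-\ell}).$$
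The matrix on the left is positive definite, so its trace norm is $r+2\operatorname{Re}\operatorname{tr}Y$. Lemma 13(iii) and $\operatorname{Re}\operatorname{tr}Y\le0$ give $\|R-R^*\|_2=O(r2^{-\ell/2})$, which proves the claim.

Apply the claim to $\delta=u^2$. In the real case, where only real systems are assumed to be minimizers, apply it to the real and imaginary parts of the coefficient sequence of $u^2$. Since $B$ and $Q$ are then real, these parts satisfy the hypotheses and produce real systems $g$. In both cases, linearity gives $y\in K$ with $\|y\|\le2\sqrt s$ and $\|A[u^2]-A[y]\|_2=O(r2^{-\ell/2})$.

By Eq. (5), $\langle y,(Pu)^2\rangle=\langle y,u^2\rangle$. Hence
$$\|u^2\|^2=\langle u^2,u^2-(Pu)^2\rangle+\langle u^2-y,(Pu)^2\rangle+\langle y,P(u^2)\rangle.$$
The three terms have moduli at most $2\|u\|\|P_\perp u\|$, $\|A[u^2]-A[y]\|_2\|u\|^2$ and $2\varepsilon s$, respectively. Lemma 12 then gives $s/(12\ell)=O(r2^{-\ell/2}s)$, which is false when $C_1$ is large enough. ∎

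### C.3 Proof of Theorem 5

Let $L^*=(1+\rho^*)/(1-\rho^*)$ and $\eta=(\log r/r)^{2/3}$. A system of order at most $r$ with $L\le L_0$ has $D\le rL_0$ and $w\le C_2rL_0\eta$, for a constant $C_2$. Theorem 2 gives
$$L^*\ge\frac{n}{r(2+3C_2\eta)},$$
and this is trivial if the right side is at most one.

For the converse, first let $r$ be large. Set $L_0=\frac n{2r}\big(1+(2+CC_2)\eta\big)>1$ and $\rho_0=(L_0-1)/(L_0+1)$. Take positive residues and $r$ distinct poles in $(0,\rho_0)$, so close to $\rho_0$ that $D\ge rL_0(1-\eta)$. When $\eta$ is small enough, $n\le2D-Cw$ and $Cw\le n$. Theorem 3(a) gives $L^*\le L_0$.

For the remaining bounded values of $r$, it suffices to show that $L^*\le32n$. Consider the second order system $g_k=(n-1-k)\rho^k$, with $\rho=1-1/(16n)$. We compare $g$ with the completion by zeros, first without the factor $\rho^k$.

The matrix $(n-1-k-l)_{k,l<n}$ equals $v\mathbf 1^\top+\mathbf 1v^\top$, where $v_k=(n-1)/2-k$ is orthogonal to $\mathbf 1$. Its trace norm is $2\|v\|\sqrt n=n\sqrt{(n^2-1)/3}$.

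The completion by zeros has entries $\max\{n-1-k-l,0\}$. Up to a reversal of rows, its nonzero block is $V^2$, where $V$ is the lower triangular matrix of ones of size $n-1$. Its trace norm is at most $\|V\|_F^2=n(n-1)/2$.

The ratio of the second norm to the first is less than $\sqrt3/2$. Multiplying both matrices on each side by $\operatorname{Diag}(\rho^k)$ increases this ratio by a factor at most $\rho^{-2n}\le8/7$, so it stays below one. Thus $g$ is not a minimizer, and $L^*\le32n$. ∎

Failing to be a minimizer is an open condition on $g$. The theorem is therefore unchanged if $\rho^*$ is defined with systems of order exactly $r$.

### C.4 Proof of Proposition 6

Let $m$ and $\varepsilon$ be as in Lemma 11, so that $2m\le\min\{n,N\}$. We prove
$$\|\Delta\|\le2\sqrt{Nr},\qquad\|\varphi\|\le7N\varepsilon,\qquad\|\delta\|\le4\|QH_N(\delta)Q^\top\|_F\ \text{ for }\delta\perp\mathcal T, \tag{8}$$
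where the orthogonal complement is taken in $\mathbb C^{2N-1}$. Since $\varphi\perp\mathcal T$, these bounds imply $\Lambda\le28N\varepsilon$.

**First bound.** We have $\|\chi\|\le\sqrt{Nr}$. By Lemma 11(i) and $\varphi\perp\Delta$,
$$\tfrac12\|\Delta\|^2\le\|\pi_n\Delta\|^2=-\operatorname{Re}\langle\chi,\Delta\rangle\le\sqrt{Nr}\,\|\Delta\|.$$

**Second bound.** The anti-diagonal sums of $\Phi\Omega\Phi^\top$ form the function $\sum_{k,l}\Omega_{kl}\phi_k\phi_l$, which belongs to $K_2$. Its truncation $\tilde\chi$ therefore belongs to $\mathcal T$. By Lemma 11(ii),
$$\|\chi-\tilde\chi\|\le\sqrt{2N}\,\|U\Omega U^\top-\Phi\Omega\Phi^\top\|_F\le4\varepsilon\sqrt{2Nr}.$$
As $\varphi$ is orthogonal to $\Delta+\tilde\chi$,
$$\|\varphi\|\le\|\varphi-\Delta-\tilde\chi\|\le\|\chi-\tilde\chi\|+\|\Delta-\pi_n\Delta\|\le7N\varepsilon.$$

**Third bound.** Let $\delta\perp\mathcal T$ with $\|\delta\|=1$, and let $\mu=\|QH_N(\delta)Q^\top\|_F$. Every coefficient of index at least $2m$ appears in the block $[m,N)^2$. Lemma 11(iii) thus gives $\|\delta-\pi_N\delta\|\le\mu+2\varepsilon\sqrt N$.

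By Eq. (7), $\delta=Bh$ with $h\in K^\perp$ and $\|h\|=1$. Since $h=\Pi_+(\bar B\delta)$, and $\Pi_+(\bar B\pi_N\delta)$ has degree less than $N$, we have $\|h-\pi_Nh\|\le\|\delta-\pi_N\delta\|$.

For $f\in K^\perp$, Lemma 11(ii) gives $\|f-Qf\|\le\|f-\pi_Nf\|+2\varepsilon\|f\|$. We apply this to $h$ and $B$, and use $\|\delta\|_\infty\le\sqrt{2N}$:
$$\begin{aligned}1&=\langle\delta,B(h-Qh)\rangle+\langle\delta,(B-QB)(Qh)\rangle+\langle\delta,(QB)(Qh)\rangle\\&\le(\mu+2\varepsilon\sqrt N+2\varepsilon)+3\varepsilon\sqrt{2N}+\mu\ \le\ 2\mu+\tfrac12.\end{aligned}$$
Hence $\mu\ge1/4$. ∎

### C.5 Proof of Theorem 7

We take $c$ small. Proposition 6 and Eq. (8) hold with $\varepsilon=c/N$, so $\Lambda\le1/2$ and $\|\varphi\|\le7c$.

**First order expansion.** Write $\hat x=g+\lambda(\Delta+\delta)$, and let $\zeta=(\hat\Sigma-\pi_n)\Delta-\xi/\lambda$. Then $\zeta=\pi_n\zeta$ and $\|\zeta\|\le3c$.

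Compare the objective at $\hat x$ and at $g+\lambda\Delta$. Bound the first value from below by Proposition 1, and the second from above by Lemma 13(i). After division by $\lambda^2$, this gives
$$\tfrac12\langle\hat\Sigma\delta,\delta\rangle+\operatorname{Re}\langle\varphi+\zeta,\delta\rangle+\kappa(\delta)\le\lambda N\|\Delta\|^2/s_r\le4c.$$
Since $\Lambda\le1/2$, it follows that
$$\tfrac14\|\pi_n\delta\|^2-3c\|\pi_n\delta\|+\tfrac12\kappa(\delta)\le4c.$$
So $\|\pi_n\delta\|$ and $\kappa(\delta)$ are $O(\sqrt c)$. Eq. (8) bounds the component of $\delta$ orthogonal to $\mathcal T$, and Lemma 11(i) then bounds its component in $\mathcal T$. Hence $\|\delta\|=O(\sqrt c)$, and $\|\hat x-g\|\le3\lambda\sqrt{Nr}$.

Moreover, by optimality, the vector
$$\hat\chi=\xi/\lambda-\hat\Sigma(\Delta+\delta)=\chi-\varphi-\zeta-\hat\Sigma\delta$$
is a subgradient of $\|H_N(\cdot)\|_*$ at $\hat x$, and $\|\hat\chi-\chi\|=O(\sqrt c)$.

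**Rank.** We use a quantitative form of the identification argument for partly smooth functions (Hare and Lewis, 2004; Vaiter et al., 2018). Let $g'$ be a point of the closed set $\mathcal V$ nearest to $\hat x$, and let primes denote the objects attached to $g'$. We have $\|g'-g\|\le2\|\hat x-g\|$, so $\|W'-W\|_F\le6cs_rN^{-3/2}$. By Lemma 13(ii), $W'$ has rank $r$, and
$$\|Q'-Q\|_2=O(cN^{-3/2}),\qquad\|\chi'-\chi\|=O(c).$$

By Lemma 11(ii), the image under $Q$ of the last basis vector has norm at least $1-\varepsilon$. Its image under $Q'$ is therefore nonzero, so Lemma 14 provides a subspace $\mathcal T'$ of velocities at $g'$, of dimension $2r$. Since $g'$ is a nearest point, $\delta'=\hat x-g'$ is orthogonal to $\mathcal T'$.

Consider the linear map $\mathcal N'=Q'H_N(\cdot)Q'^\top$, with the Frobenius norm on its target. It vanishes on $\mathcal T'$, as one sees by differentiating the vanishing Schur complement along a curve of rank $r$ matrices. It is also within $O(c)$ of the map $QH_N(\cdot)Q^\top$, which has $2N-1-2r$ singular values at least $1/4$ by Eq. (8). Weyl's inequality shows that $\mathcal T'$ is exactly the kernel of $\mathcal N'$, and that $\kappa'(\delta')\ge\|\delta'\|/8$.

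Proposition 1 at $g'$ and the subgradient inequality at $\hat x$ now give
$$\operatorname{Re}\langle\chi',\delta'\rangle+\tfrac18\|\delta'\|\le\|H_N(\hat x)\|_*-\|W'\|_*\le\operatorname{Re}\langle\hat\chi,\delta'\rangle.$$
Since $\|\hat\chi-\chi'\|=O(\sqrt c)$ is less than $1/8$, we get $\delta'=0$. Thus $H_N(\hat x)=W'$ has rank $r$. ∎

### C.6 Proof of Corollary 8

For $k,k'<n$, we have
$$\hat\Sigma_{kk'}=\frac1T\sum_lu_{l-k}u_{l-k'},\qquad\xi_k=\frac1T\sum_lu_{l-k}\Big(\eta_l+\sum_{j\ge n}g_ju_{l-j}\Big).$$
The products $u_au_b$ with $a<b$ are orthonormal, and $u_a^2$ has variance two. Hence
$$\mathbb E\|\hat\Sigma-I\|_F^2\le\frac{2n^2}T,\qquad\mathbb E\|\xi\|^2=\frac nT\Big(\sigma_\eta^2+\sum_{j\ge n}g_j^2\Big).$$
Markov's inequality and Theorem 7 give the result. ∎
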